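# Calibrated Z-estimation with two-phase sampling: a short proof by redrawing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu (2024) obtained the asymptotic expansion of calibrated Z-estimators of possibly infinite-dimensional parameters under two-phase sampling. The proof rests on entropy bounds, the Glivenko–Cantelli and Donsker preservation theorems, and an infinite-dimensional Z-theorem. This article proves the same theorem, with no added assumption, using none of these tools. After each observation is randomly kept or redrawn, a weighted empirical process becomes the conditional mean of an unweighted one, up to a term of rank one. The one-sided Chebyshev inequality then transfers every required limit property to the weighted process. The calibration parameter is handled separately by a scalar inequality.

## 1. Introduction

In a two-phase study, cheap variables are recorded on a whole cohort and costly ones on a random subsample. The subsample is analysed with inverse probability weights, which can be calibrated to reproduce known cohort totals [6]. The asymptotic theory must explain why the limit theorems assumed for complete data survive this weighting. The usual explanations draw on a good deal of empirical process theory. The one given here needs a conditional mean and a conditional variance.

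Our subject is the main theorem of Hu [9, Theorem 3.9], the joint expansion of a calibrated Z-estimator and its calibration parameter. Hu merges the two parameters and verifies the hypotheses of a general Z-theorem [15, Theorem 19.26] for the enlarged system. This takes entropy bounds for Lipschitz families, two preservation theorems [16, Section 2.10; 17], a separation argument for the joint root, and the inversion of a block operator.

Several related results are available. Breslow and Wellner [2, 3] treated weighted likelihood with known and estimated weights, and Breslow, Hu and Wellner [1] developed the approach for survival models. Saegusa and Wellner [14] obtained calibrated expansions, using the exchangeably weighted bootstrap to handle sampling without replacement. Han and Wellner [7] approached general designs through multiplier inequalities; see also the comment [4] and the corrections [5]. The argument in [4] is related to ours. It splits the weighted process into three parts and bounds one of them by the conditional Jensen inequality and summation by parts over the ordered weights.

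Our proof has three parts:

1. one inequality comparing weighted and unweighted empirical processes (Theorem 3.1);
2. a direct bound on the calibration parameter (Lemma 3.3);
3. a linearization of the estimating equation (Corollary 3.4 and Theorem 3.5).

The first part is the main contribution. Its qualitative consequences are known from the preservation theorems, but we are not aware of an earlier derivation along these lines. The coupling is a variant of rejection sampling [18]. It is also close to inverse sampling [8, 13], in which a survey sample is subsampled to recover a simple random sample. Choosing a function after seeing the data and then applying a conditional second-moment bound is the device of the classical symmetrization lemma [12, Section II.3].

The other two parts adapt known arguments. The bound on the calibration parameter follows Owen's treatment of the empirical likelihood multiplier [11]. Linearizing calibrated weights goes back to Deville and Särndal [6]. The final step is Huber's argument [10] as presented in [15], and we write it out.

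Section 2 defines the parameter. Section 3 gives the assumptions and results, Section 4 an example, and Section 5 a comparison with the original proof. Two short calculations are in the appendices.

## 2. The Z-estimation Problem

Let $X$ have law $P$ on a measurable space $\mathcal X$. Let $\mathbb L_0$ be a subset of a normed space and $H$ an arbitrary set. For $\alpha\in\mathbb L_0$ and $h\in H$, let $\psi_{\alpha,h}$ be a measurable real function on $\mathcal X$. Write $\psi_\alpha=(\psi_{\alpha,h})_{h\in H}$. The target $\alpha_0$ is the root of
$$\Psi(\alpha)=P\psi_\alpha\in l^\infty(H).$$
No model for $P$ is assumed.

We write $|\cdot|$ for the Euclidean norm and $\|z\|_H=\sup_h|z_h|$. As in [16], samples are coordinate maps on product spaces, $\Pr^*$ is outer probability, and $o_p$ and $O_p$ refer to $\Pr^*$. Remainders indexed by $h$ are measured in $\|\cdot\|_H$. Neither suprema nor estimators need be measurable.

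## 3. Data Structures and Assumptions

A subject's full record is $O=(X,V,R)$. The phase I variable $V$ is always observed, while $X$ is completely observed only when the indicator $R$ equals 1. The calibration variable $\tilde V\in\mathbb R^q$ is a measurable function of $V$. We use the following parts of assumptions A.3.1–A.3.6 of [9].

**A.1.** The records $O_1,\dots,O_N$ are i.i.d. with law $Q$, under which $X$ has law $P$.

**A.2.** $Q(R=1\mid X,V)=\pi_0(V)$, where $\pi_0\ge\sigma>0$.

**A.3.** $|\tilde V|\le b$ for a constant $b$, and $S=Q\tilde V\tilde V^T$ is positive definite.

Put $W=R/\pi_0(V)$. Then $0\le W\le1/\sigma$, and
$$Q(Wg)=Qg\qquad\text{for every integrable } g=g(X,V).\tag{3.1}$$
Let $\mathbb P_N$ be the empirical measure of the records and $\mathbb G_N=\sqrt N(\mathbb P_N-Q)$.

### 3.1. Construction of the Estimator

For $\gamma\in\mathbb R^q$ define
$$\psi^c_{1,\alpha,\gamma}=We^{-\gamma^T\tilde V}\psi_\alpha,\qquad \psi^c_{2,\gamma}=We^{-\gamma^T\tilde V}\tilde V-\tilde V.$$
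A calibrated estimator is any $(\hat\alpha^c,\hat\gamma)\in\mathbb L_0\times\mathbb R^q$ satisfying
$$\mathbb P_N\psi^c_{1,\hat\alpha^c,\hat\gamma}=o_p(N^{-1/2}),\qquad \mathbb P_N\psi^c_{2,\hat\gamma}=o_p(N^{-1/2}).\tag{3.2}$$
This includes the estimator of [9], for which both right sides are zero and $\hat\gamma$ is confined to a compact convex neighbourhood $\Gamma$ of 0.

### 3.2. Conditions

The conditions on $\psi$ are those of [9].

① The class $\mathcal G=\{\psi_{\alpha,h}:\alpha\in\mathbb L_0,\ h\in H\}$ is $P$-Glivenko–Cantelli.

② $\Psi(\alpha_0)=0$, and $\inf_{\|\alpha-\alpha_0\|\ge\epsilon}\|\Psi(\alpha)\|_H>0$ for each $\epsilon>0$.

③ For some $\delta>0$, the class $\mathcal F=\{\psi_{\alpha,h}:\|\alpha-\alpha_0\|<\delta,\ h\in H\}$ is $P$-Donsker and has a finite integrable envelope.

④ $\Psi$ has a Fréchet derivative $\dot\Psi_0:\operatorname{lin}\mathbb L_0\to l^\infty(H)$ at $\alpha_0$, which is continuously invertible on its range.

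⑤ $\|P(\psi_\alpha-\psi_{\alpha_0})^2\|_H\to0$ as $\alpha\to\alpha_0$.

As in [9, Theorem 3.9], $\psi$ is also uniformly bounded: $|\psi_{\alpha,h}(x)|\le M$. This bound and A.1–A.3 are in force throughout.

Condition ③ is used only in its standard form [16, Section 2.1.2]. Let $\rho(f,g)$ be the standard deviation of $f-g$ under $P$. Then $\sup_{f\in\mathcal F}|\mathbb G_Nf|=O_p(1)$, the space $(\mathcal F,\rho)$ is totally bounded, and for each $t>0$,
$$\lim_{r\downarrow0}\limsup_{N\to\infty}\ {\Pr}^*\Big(\sup_{f,g\in\mathcal F:\ \rho(f,g)\le r}|\mathbb G_N(f-g)|>t\Big)=0.\tag{3.3}$$

### 3.3. Theoretical Tools and Asymptotic Results

We begin with the comparison inequality. The weight $m$ may depend on $X$ in any way.

**Theorem 3.1** (Removing a bounded weight). *Let $m$ be a measurable function of $O$ with $0\le m\le1/2$. Let $\mathcal E$ be a class of measurable functions $f$ of $X$ with $|f|\le K$ and $P|f|\le r$. For every $N$ and $t>0$,*
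$${\Pr}^*\Big(\sup_{f\in\mathcal E}|\mathbb G_N(mf)|>3t\Big)\le\Big(1+\frac{K^2}{t^2}\Big){\Pr}^*\Big(\sup_{f\in\mathcal E}|\mathbb G_Nf|>t\Big)+\frac{r^2}{t^2}.\tag{3.4}$$

*Proof.* Define a probability measure $\nu$ on $\mathcal X$ by
$$\nu f=\frac{Q[(1-m)f]}{Q(1-m)}.$$
Given the data, and independently for each $i$, keep $X_i$ with probability $m(O_i)$ and otherwise replace it by a fresh draw from $\nu$. Call the result $X_i'$. For every bounded measurable $f$,
$$E[f(X_i')\mid\text{data}]=m(O_i)f(X_i)+\{1-m(O_i)\}\,\nu f.$$
The right side has expectation $Q(mf)+Q[(1-m)f]=Pf$. Hence $X_1',\dots,X_N'$ are i.i.d. with law $P$. For $f\in\mathcal E$, their empirical process $\mathbb G_N'$ satisfies
$$\mu(f):=E[\mathbb G_N'f\mid\text{data}]=\mathbb G_N(mf)-(\nu f)\,\mathbb G_Nm,\qquad \operatorname{Var}(\mathbb G_N'f\mid\text{data})\le K^2.\tag{3.5}$$

Fix data for which $\sup_{\mathcal E}|\mu(f)|>2t$, and choose one $f$ with $|\mu(f)|>2t$. The one-sided Chebyshev (Cantelli) inequality states that $\Pr(Y>EY-t)\ge t^2/(t^2+\operatorname{Var}Y)$. Applying it to $\mathbb G_N'f$ or its negative gives
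$$\Pr(|\mathbb G_N'f|>t\mid\text{data})\ge\frac{t^2}{t^2+K^2}.$$

Let $A\subset\mathcal X^N$ be any measurable set containing $\{\sup_{\mathcal E}|\mathbb G_Nf|>t\}$. The conditional probability that $(X_1',\dots,X_N')\in A$ is a measurable function of the data with mean $P^N(A)$. We have just shown that it is at least $t^2/(t^2+K^2)$ whenever $\sup_{\mathcal E}|\mu(f)|>2t$. Markov's inequality, followed by the infimum over $A$, yields
$${\Pr}^*\Big(\sup_{\mathcal E}|\mu(f)|>2t\Big)\le\Big(1+\frac{K^2}{t^2}\Big){\Pr}^*\Big(\sup_{\mathcal E}|\mathbb G_Nf|>t\Big).$$

Finally, $|\nu f|\le2r$, so (3.5) gives $|\mathbb G_N(mf)|\le|\mu(f)|+2r|\mathbb G_Nm|$. By Chebyshev's inequality, $\Pr(2r|\mathbb G_Nm|>t)\le r^2/t^2$. ∎

Three choices of $t$ give all the stochastic estimates we need.

**Corollary 3.2** (Weighted limit properties). *Let $m$ be any bounded measurable function of $O$.*

*(a) Under ①, $\sup_{\alpha}\|(\mathbb P_N-Q)(m\psi_\alpha)\|_H=o_p(1)$.*

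*(b) Under ③, $\mathbb G_N(m\psi_{\alpha_0})=O_p(1)$.*

*(c) Under ③ and ⑤, $\mathbb G_N(m\psi_{\alpha_N})=\mathbb G_N(m\psi_{\alpha_0})+o_p(1)$ for any random $\alpha_N\to_p\alpha_0$.*

*Proof.* By taking positive and negative parts and rescaling, we may assume $0\le m\le1/2$.

For (a), apply (3.4) to $\mathcal G$ with $K=r=M$ and $t=\epsilon\sqrt N$.

For (b), apply it to $\{\psi_{\alpha_0,h}:h\in H\}$ with $K=r=M$. Let $N\to\infty$ and then $t\to\infty$.

For (c), apply it to
$$\mathcal E_\eta=\{\psi_{\alpha,h}-\psi_{\alpha_0,h}:\|\alpha-\alpha_0\|<\eta,\ h\in H\},\qquad\eta<\delta,$$
with $K=2M$ and $r=\sup_{\mathcal E_\eta}(Pf^2)^{1/2}$. By ⑤, $r\to0$ as $\eta\downarrow0$. For fixed $t$, (3.3) therefore shows that the right side of (3.4) vanishes as $N\to\infty$ and then $\eta\downarrow0$. Since $\Pr^*(\|\alpha_N-\alpha_0\|\ge\eta)\to0$ for each $\eta>0$, the claim follows. ∎

The second equation in (3.2) does not involve $\alpha$, so $\hat\gamma$ can be studied on its own. The following lemma is proved in Appendix A.

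**Lemma 3.3** (Linearizing the calibrated weights). *We have $\hat\gamma=O_p(N^{-1/2})$. Uniformly over functions $g$ of $O$ bounded by a fixed constant,*
$$\mathbb P_N(We^{-\hat\gamma^T\tilde V}g)=\mathbb P_N(Wg)-\mathbb P_N(Wg\tilde V^T)\hat\gamma+O_p(N^{-1}).\tag{3.6}$$
*Moreover,*
$$S\sqrt N\hat\gamma=\mathbb G_N\psi^c_{2,0}+o_p(1).\tag{3.7}$$

Taking $g=\psi_{\hat\alpha^c,h}$ in (3.6) turns the first equation in (3.2) into
$$\mathbb P_N(W\psi_{\hat\alpha^c})=B_N\hat\gamma+o_p(N^{-1/2}),\qquad B_N=\mathbb P_N(W\psi_{\hat\alpha^c}\tilde V^T).\tag{3.8}$$
Only the fixed weights $W$ and $W\tilde V_1,\dots,W\tilde V_q$ appear here, where $\tilde V_j$ is the $j$th coordinate of $\tilde V$. Corollary 3.2 applies to each of them.

**Corollary 3.4** (Consistency). *Under ① and ②, $\hat\alpha^c\to_p\alpha_0$.*

*Proof.* Since $\|B_N\|_H\le Mb/\sigma$, (3.8) gives $\mathbb P_N(W\psi_{\hat\alpha^c})=o_p(1)$. By Corollary 3.2(a) with $m=W$, and (3.1), we get $\Psi(\hat\alpha^c)=o_p(1)$. By ②, $\|\Psi(\hat\alpha^c)\|_H$ is at least a positive constant on the event $\|\hat\alpha^c-\alpha_0\|\ge\epsilon$. The outer probability of this event therefore tends to zero. ∎

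We can now prove Hu's theorem.

**Theorem 3.5** (Expansion of the calibrated estimator). *Suppose A.1–A.3 and ①–⑤ hold and $\psi$ is uniformly bounded. Then*
$$\dot\Psi^c_0\sqrt N\begin{pmatrix}\hat\alpha^c-\alpha_0\\ \hat\gamma\end{pmatrix}=-\mathbb G_N\begin{pmatrix}\psi^c_{1,\alpha_0,0}\\ \psi^c_{2,0}\end{pmatrix}+o_p(1)\tag{3.9}$$
*in $l^\infty(H)\times\mathbb R^q$, where*
$$\dot\Psi^c_0=\begin{pmatrix}\dot\Psi_0&-Q\psi_{\alpha_0}\tilde V^T\\ 0&-Q\tilde V\tilde V^T\end{pmatrix}$$
*is the Fréchet derivative of $(\alpha,\gamma)\mapsto(Q\psi^c_{1,\alpha,\gamma},Q\psi^c_{2,\gamma})$ at $(\alpha_0,0)$.*

*Proof.* The derivative is identified in Appendix B, and the second row of (3.9) is (3.7). For the first row, put $B(\alpha)=Q(\psi_\alpha\tilde V^T)$ and $B=B(\alpha_0)$. By ⑤,
$$\|B(\alpha)-B\|_H\le b\,\|P(\psi_\alpha-\psi_{\alpha_0})^2\|_H^{1/2}\to0\qquad\text{as }\alpha\to\alpha_0.\tag{3.10}$$
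Corollary 3.2(a) with $m=W\tilde V_j$, together with (3.1) and consistency, gives
$$B_N=B(\hat\alpha^c)+o_p(1)=B+o_p(1).$$
Corollary 3.2(c) with $m=W$ gives
$$\sqrt N\,\mathbb P_N(W\psi_{\hat\alpha^c})=\sqrt N\,\Psi(\hat\alpha^c)+\mathbb G_N(W\psi_{\alpha_0})+o_p(1).$$
Substituting both into (3.8) and using $\sqrt N\hat\gamma=O_p(1)$, we obtain
$$\sqrt N\,\Psi(\hat\alpha^c)-B\sqrt N\hat\gamma=-\mathbb G_N(W\psi_{\alpha_0})+o_p(1).\tag{3.11}$$
In particular, $\sqrt N\,\Psi(\hat\alpha^c)=O_p(1)$ by Corollary 3.2(b).

By ② and ④, $\Psi(\alpha)=\dot\Psi_0(\alpha-\alpha_0)+o(\|\alpha-\alpha_0\|)$, and there is $c>0$ with $\|\dot\Psi_0a\|_H\ge2c\|a\|$ for all $a\in\operatorname{lin}\mathbb L_0$. Thus $\|\Psi(\alpha)\|_H\ge c\|\alpha-\alpha_0\|$ near $\alpha_0$. Consistency now gives $\sqrt N\|\hat\alpha^c-\alpha_0\|=O_p(1)$, and hence
$$\sqrt N\,\Psi(\hat\alpha^c)=\dot\Psi_0\sqrt N(\hat\alpha^c-\alpha_0)+o_p(1).$$
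Since $W\psi_{\alpha_0}=\psi^c_{1,\alpha_0,0}$, (3.11) is the first row of (3.9). ∎

The limiting distribution derived in [9] after the theorem also follows. Let $B_h=Q(\psi_{\alpha_0,h}\tilde V^T)$, and define
$$e_h=\psi_{\alpha_0,h}-B_hS^{-1}\tilde V,\qquad\varphi_h=\psi_{\alpha_0,h}+(W-1)e_h.$$
Thus $e_h$ is the residual from the least squares projection of $\psi_{\alpha_0,h}$ on $\tilde V$.

**Corollary 3.6** (Asymptotic normality). *Under the hypotheses of Theorem 3.5,*
$$\dot\Psi_0\sqrt N(\hat\alpha^c-\alpha_0)=-\mathbb G_N\varphi+o_p(1).$$
*This sequence converges weakly in $l^\infty(H)$ to a tight centered Gaussian process with covariance*
$$P(\psi_{\alpha_0,h}\psi_{\alpha_0,k})+Q\Big[\frac{1-\pi_0(V)}{\pi_0(V)}\,e_he_k\Big],\qquad h,k\in H.\tag{3.12}$$

*Proof.* Eliminating $\hat\gamma$ from (3.9) gives the expansion. Given $(X,V)$, the variable $W-1$ has mean 0 and variance $\{1-\pi_0(V)\}/\pi_0(V)$. The central limit theorem therefore gives finite-dimensional convergence with covariance (3.12).

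It remains to check asymptotic equicontinuity, in the sense of (3.3), for a semimetric that makes $H$ totally bounded [16, Theorems 1.5.4 and 1.5.7]. Take $d(h,k)=\rho(\psi_{\alpha_0,h},\psi_{\alpha_0,k})$. This is an $L_2(P)$ distance by ②, and $(H,d)$ is totally bounded by ③. Write
$$\mathbb G_N\varphi_h=\mathbb G_N(W\psi_{\alpha_0,h})-B_hS^{-1}\mathbb G_N\psi^c_{2,0}.$$
For the first term, apply (3.4) with $m=\sigma W/2$ to the differences $\psi_{\alpha_0,h}-\psi_{\alpha_0,k}$ with $d(h,k)\le r$, and use (3.3). For the second, use $|B_h-B_k|\le b\,d(h,k)$ and $\mathbb G_N\psi^c_{2,0}=O_p(1)$. ∎

**Remark 1.** Deleting every term containing $\tilde V$ proves the uncalibrated result [9, Theorem 3.8]. Setting also $W=1$ proves the random sampling result [9, Theorem 3.7]. That case needs no uniform bound on $\psi$, because Corollary 3.2 with $m=1$ follows directly from ①, ③ and ⑤.

## 4. An Example

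Let $X$ be real with distribution function $F$. Take $H=\mathbb R$, let $\mathbb L_0$ be the set of functions from $\mathbb R$ to $[0,1]$ with the supremum norm, and put
$$\psi_{\alpha,h}(x)=1\{x\le h\}-\alpha(h).$$
Then $|\psi_{\alpha,h}|\le1$, $\Psi(\alpha)=F-\alpha$ and $\dot\Psi_0=-I$. Conditions ②, ④ and ⑤ are immediate, while ① and ③ are the classical theorems of Glivenko–Cantelli and Donsker.

With $w_i=W_i\exp\{-\hat\gamma^T\tilde V(V_i)\}$, the estimator is
$$\hat F^c(h)=\frac{\sum_iw_i1\{X_i\le h\}}{\sum_iw_i}.$$
By Corollary 3.6, $\sqrt N(\hat F^c-F)$ converges weakly to a centered Gaussian process whose variance at $h$ is
$$F(h)\{1-F(h)\}+Q\Big[\frac{1-\pi_0(V)}{\pi_0(V)}\,e_h^2\Big].$$

## 5. Discussion

### 5.1. Summary

Beyond the hypotheses themselves, the probability used to prove Theorem 3.5 consists of the weak law of large numbers and the inequalities of Markov, Chebyshev and Cantelli. The table shows what replaces each part of the original proof.

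| Task | Proof in [9] | Present proof |
|---|---|---|
| Weighted uniform law of large numbers | Entropy bound and Glivenko–Cantelli preservation | (3.4) with $t=\epsilon\sqrt N$ |
| Weighted equicontinuity | Donsker theorem for Lipschitz families, Donsker preservation, joint $L_2$ continuity | (3.4) with $t$ fixed |
| Control of $\hat\gamma$ | Uniqueness and separation of the joint root, block inversion | Inequality (A1) |
| Final expansion | General Z-theorem | Direct argument from (3.11) |

The preservation theorems could also be avoided by symmetrization, the Rademacher contraction principle and desymmetrization, together with an in-mean version of (3.3). Theorem 3.1 makes each of those steps unnecessary.

Treating $\hat\gamma$ first also bypasses a step of [9, Corollary 3.6] that needs repair. There, an infimum over $\{\gamma\ne0,\ \|\alpha-\alpha_0\|+|\gamma|\ge\epsilon\}$ is bounded below by one over $\{|\gamma|\ge\epsilon\}$, although the first set can contain points with $\gamma$ arbitrarily small.

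### 5.2. Limitation

The coupling uses independent records and bounded weights, and the variance bound in (3.5) uses the boundedness of $\psi$. All three are hypotheses of Hu's theorem. The argument as given does not cover the dependent designs or unbounded classes studied in [7, 14].

## Appendix A

*Proof of Lemma 3.3.* By (3.1) and the law of large numbers, $S_N=\mathbb P_N(W\tilde V\tilde V^T)\to_pS$. Its least eigenvalue $\lambda_N$ therefore converges in probability to a positive constant.

The bound $e^{|u|}\ge1+|u|$ gives $u(1-e^{-u})\ge u^2/(1+|u|)$ for either sign of $u$. Taking $u=\gamma^T\tilde V$, we obtain, for every $\gamma\in\mathbb R^q$,
$$\gamma^T\mathbb P_N(\psi^c_{2,0}-\psi^c_{2,\gamma})=\mathbb P_N[Wu(1-e^{-u})]\ge\frac{\lambda_N|\gamma|^2}{1+b|\gamma|}.\tag{A1}$$
The function $\psi^c_{2,0}=(W-1)\tilde V$ is bounded and has mean zero. By Chebyshev's inequality and (3.2),
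$$d_N:=|\mathbb P_N(\psi^c_{2,0}-\psi^c_{2,\hat\gamma})|=O_p(N^{-1/2}).$$
At $\gamma=\hat\gamma$, the left side of (A1) is at most $|\hat\gamma|d_N$. Hence $(\lambda_N-bd_N)|\hat\gamma|\le d_N$, and $\hat\gamma=O_p(N^{-1/2})$.

Next,
$$|e^{-u}-1+u|\le u^2\qquad\text{for }|u|\le1.\tag{A2}$$
When $b|\hat\gamma|\le1$, the remainder in (3.6) is thus at most $\sigma^{-1}b^2|\hat\gamma|^2\sup|g|$. This proves (3.6).

Finally, apply (3.6) to the coordinates of $\tilde V$ and use (3.2). This gives $S_N\hat\gamma=\mathbb P_N\psi^c_{2,0}+o_p(N^{-1/2})$, and (3.7) follows because $S_N\to_pS$. ∎

**Remark 2.** Inequality (A1) also shows that the calibration equation has a root near 0. The function $\gamma\mapsto\mathbb P_N(We^{-\gamma^T\tilde V}+\gamma^T\tilde V)$ has gradient $-\mathbb P_N\psi^c_{2,\gamma}$. For fixed $\epsilon>0$, its outward derivative is positive on the whole sphere $|\gamma|=\epsilon$ with probability tending to one. Its minimum over the ball is then attained at an interior point, which is a root.

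## Appendix B

*The Fréchet derivative in Theorem 3.5.* By (3.1) and (A2), as $\gamma\to0$ and uniformly in $\alpha$ and $h$,
$$Q\psi^c_{1,\alpha,\gamma}=\Psi(\alpha)-B(\alpha)\gamma+O(|\gamma|^2),\qquad Q\psi^c_{2,\gamma}=-S\gamma+O(|\gamma|^2).$$
By ②, ④ and (3.10), the first expression equals
$$\dot\Psi_0(\alpha-\alpha_0)-B\gamma+o(\|\alpha-\alpha_0\|+|\gamma|).$$
Both expressions vanish at $(\alpha_0,0)$, so the derivative there is $\dot\Psi_0^c$. ∎
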